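\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Orienting a historical functional linear model takes\\ exponentially many samples in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal direction between two random curves can be inferred by regressing each on the past of the other and asking which regression leaves an independent residual. This approach, based on the historical functional linear model, has performed well in simulations. We determine its worst-case limits. Consider centred curves on $[0,1]$ with mean squared norm at most one and sub-Gaussian norm. Suppose that their cross-covariance has operator norm at least $\eps\le 1/2$, and that the coefficient function is bounded by $L\ge1$. Detecting the edge then takes $O(\eps^{-2})$ samples. We prove that orienting it takes $\exp(\Theta(L/\eps))$ samples in the worst case, for any method, even when the curves are Gaussian and observed exactly. More generally, let the coefficient function have $L^p$ norm at most $L$, where $2\le p\le\infty$, and put $\Lambda=(L/\eps)^q/q$ with $1/p+1/q=1$. Up to powers of $L/\eps$, the minimax sample size lies between $e^{4\Lambda/3}$ and $e^{2\Lambda}$, and the Wasserstein distance between the two causal hypotheses equals $e^{-\Lambda}$. For $p<2$ no sample size suffices. As $\eps\to0$, exponential lower bounds persist under smoothness constraints of any fixed order. With Gaussian measurement noise on a fixed mesh, they persist for every known continuous coefficient function that is not identically zero on the diagonal.
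\end{abstract}

\section{Introduction}\label{sec:intro}

Learning a causal graph from observational data involves two tasks: finding which variables are linked, and deciding which way each link points. The second task needs an asymmetry between cause and effect. For scalar variables this may be nonlinearity \citep{hoyer} or non-Gaussian noise \citep{shimizu}. For variables recorded over time, the natural asymmetry is that the effect depends only on the past of the cause \citep{granger,sims}.

\citet{laumann} bring regression-based causal discovery to \emph{functional} data, where each sample is a whole curve. They fit the historical functional linear model (\textsc{hflm})
\begin{equation}\label{eq:hflm}
Y(t)=\int_0^t\beta(s,t)X(s)\,ds+N(t),\qquad t\in[0,1],
\end{equation}
in both directions, and compare the residuals by kernel independence tests. An attraction of their method is that it does not assume stationarity. In their main bivariate experiment, a few hundred samples suffice to orient the edge, and they name more sample-efficient tests as a goal for further work. This raises the question of how many samples the best possible method would need.

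We show that the number is exponential in the worst case. A simple example indicates why. Let $\xi$ and $\eta$ be standard Gaussian variables with correlation $\rho>0$, put $a=L/\rho$, and let
\begin{equation}\label{eq:toy}
X(t)=\xi\,e^{a(t-1)},\qquad Y(t)=\eta\,\bigl(e^{a(t-1)}-e^{-a}\bigr).
\end{equation}
Then \eqref{eq:hflm} holds with $\beta\equiv L$ and with $N$ independent of $X$. The dependence is visible from about $\rho^{-2}$ samples. Yet cause and effect differ only by an offset of size $e^{-L/\rho}$. Each curve grows as if driven by the past of the other, and which one moved first is decided while both are exponentially small.

Example \eqref{eq:toy} is not itself a lower bound, because one exactly observed sample reveals the offset. Adding noise to $X$ does not immediately help, since \eqref{eq:hflm} passes that noise on to $Y$ and so creates new evidence about the direction. We therefore place the first movement in a random direction of a high-dimensional space, and cover it with noise that the mechanism annihilates. For the converse, we show that no pair of curves can imitate the opposite direction much better than growing exponentials do.

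Section~\ref{sec:background} reviews earlier work and the ideas that we borrow. Section~\ref{sec:methods} defines the orientation problem and states the main bounds. Section~\ref{sec:examples} gives hard examples under more favourable assumptions, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

The main contribution is Theorem~\ref{th:samples}. For normalised curves with sub-Gaussian norm, cross-covariance at least $\eps$ and $\|\beta\|_{L^p}\le L$, $2\le p\le\infty$, it determines the logarithm of the minimax sample size within a factor $3/2+o(1)$ as $L/\eps\to\infty$. We also obtain the following results in that setting:
\begin{itemize}
\item We find the smallest mean-square perturbation that can reverse the causal direction, with the exact constant in the exponent (Theorem~\ref{th:precision}).
\item The exponent $p=2$ is the threshold below which no sample size suffices (Corollary~\ref{cor:small}).
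\item Bounding any fixed number of derivatives of the curves and of $\beta$ leaves the sample size exponential in $1/\eps$ (Theorem~\ref{th:smooth}).
\item With measurement noise, knowing $\beta$ does not remove the exponential cost if $\beta$ is continuous and not identically zero on the diagonal (Theorem~\ref{th:known}). This covers almost every saddle function used by \citet{laumann}.
\end{itemize}

\section{Background and Related Work}\label{sec:background}

\subsection{Historical Functional Linear Models}
The \textsc{hflm} is due to \citet{malfait}. We work in the real space $H=L^2[0,1]$ and put $\Delta=\{(s,t):0\le s\le t\le1\}$. A coefficient function $\beta\in L^2(\Delta)$ defines the Volterra operator
\[
(V_\beta x)(t)=\int_0^t\beta(s,t)x(s)\,ds .
\]
We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_p$ for $L^p$ norms. The operator $y\otimes x$ maps $g$ to $\langle x,g\rangle y$.

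Requiring $N$ in \eqref{eq:hflm} to be independent of the whole curve $X$ is a form of the one-sided regression condition of \citet{sims}; see \citet{florens} for noncausality in continuous time. Statistical theory for the \textsc{hflm} usually takes the roles of predictor and response as given. A recent example is \citet{kneip}, who study when historical and concurrent effects can be separated.

\subsection{Causal Structure Learning}
The method of \citet{laumann} is a functional version of regression with subsequent independence test (\textsc{resit}) \citep{peters}. Other work on causal discovery for curves relies on nonlinearity \citep{leeli}, non-Gaussian noise \citep{zhou,roy,yang}, or an ordering of conditional covariance norms \citep{litan}. None of these asymmetries is assumed in \eqref{eq:hflm}, which is linear in $X$ and allows arbitrary Gaussian noise.

Lower bounds on sample size are known for scalar Gaussian models \citep{gao}, cyclic linear non-Gaussian models \citep{oh} and discrete-time networks \citep{kang}. They describe the cost of recovering a network among finitely many scalar variables or series. For Gaussian curves, \citet{lundborg} prove that conditional independence is untestable without further assumptions. That obstruction needs a conditioning variable, whereas ours occurs with two variables whose dependence is easy to detect. \citet{anderson} study how measurement errors distort Granger causality in stationary series. We know of no earlier bound on the minimax sample size for orienting \eqref{eq:hflm}, or on the distance between its two directions.

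\subsection{Volterra Operators and Mixture Bounds}
Our proofs use several established ideas. Truncated exponentials are approximate eigenfunctions of Volterra convolution operators, with exponentially small error \citep{reddy,trefethen}. Averaging over a random signal direction is a standard way to prove testing lower bounds \citep{ingster}. Our separation argument is a quantitative relative of the principle, due to M.~G.~Krein and to \citet{lax}, that the spectrum of an operator controls its norm in a weaker inner product for which it is symmetric. The argument uses the series solution of Sylvester's equation \citep{bhatia}. Sample covariances are controlled by the inequality of \citet{rudelson}.

\section{Methods}\label{sec:methods}

Fix $2\le p\le\infty$, $L\ge1$ and $0<\eps\le1/2$. The \emph{forward class} $\F=\F(p,L,\eps)$ consists of the laws of centred pairs $Z=(X,Y)$ in $H\oplus H$ such that:
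\begin{itemize}
\item[(A1)] $Y=V_\beta X+N$, where $N$ is independent of $X$ and $\|\beta\|_p\le L$;
\item[(A2)] $\E\|X\|^2\le1$, $\E\|Y\|^2\le1$ and $\E\exp(\|Z\|^2/8)\le2$;
\item[(A3)] $\|\E[Y\otimes X]\|\ge\eps$.
\end{itemize}
For Gaussian pairs, the last condition in (A2) follows from the first two. Indeed, Jensen's inequality applied to the Karhunen--Lo\`eve expansion bounds the expectation by $\E e^{\xi^2/4}=\sqrt2$, where $\xi$ is standard Gaussian. The class is never empty, since it contains the law of $X(t)=\xi$, $Y(t)=\xi t$.

The \emph{mirror image} of the law of $(X,Y)$ is the law of $(Y,X)$. The \emph{backward class} $\B$ consists of the mirror images of the laws in $\F$. Throughout, $q\in[1,2]$ is defined by $1/p+1/q=1$, and
\begin{equation}\label{eq:Lambda}
\omega=\frac{\eps}{L},\qquad \Lambda=\frac1q\Bigl(\frac{L}{\eps}\Bigr)^{q}.
\end{equation}
Thus $\Lambda=L/\eps$ for $p=\infty$, and $\Lambda=L^2/(2\eps^2)$ for $p=2$.

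\subsection{The number of samples needed for orientation}

Detecting the edge is easy. Under (A2), the sample cross-covariance has mean squared Hilbert--Schmidt error at most $\E[\|X\|^2\|Y\|^2]/n=O(1/n)$. Comparing its operator norm with $\eps/2$ therefore separates $\F\cup\B$ from centred independent pairs satisfying (A2), using $O(\eps^{-2})$ samples.

An \emph{orientation rule} is a possibly randomised map from $n$ independent, exactly observed copies of $Z$ to the set $\{\F,\B\}$. It may depend on $p$, $L$ and $\eps$. Let $n^*$ be the least $n$ for which some rule is correct with probability at least $2/3$ under every law in $\F$ and every law in $\B$.

\begin{theorem}\label{th:samples}
There are absolute constants $c,C>0$ such that, for all $2\le p\le\infty$, $L\ge1$ and $0<\eps\le1/2$,
\[
c\,\omega^{8}\,e^{4\Lambda/3}\;\le\; n^*\;\le\; C\,\omega^{-24}\,e^{2\Lambda}.
\]
The lower bound still holds if both classes are restricted to Gaussian laws.
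\end{theorem}
\begin{proof}
See Appendix~\ref{app:samples}.
\end{proof}

In particular, as $L/\eps\to\infty$, we have $n^*=\exp(\Theta(L/\eps))$ for $p=\infty$ and $n^*=\exp(\Theta(L^2/\eps^2))$ for $p=2$. The lower bound applies to \textsc{resit} with any regression method and any independence test. The rule that gives the upper bound uses only the sample covariance operator. We do not claim that it is computationally efficient.

\subsection{The distance between the two directions}

We next ask how much the curves must be distorted before the direction changes. Let
\[
w^*=\inf\bigl(\E\|Z-Z'\|^2\bigr)^{1/2},
\]
where the infimum is over all couplings in which $Z$ has its law in $\F$ and $Z'$ has its law in $\B$. This is the quadratic Wasserstein distance between the two classes.

\begin{theorem}\label{th:precision}
There are absolute constants $c,C>0$ such that, for all $2\le p\le\infty$, $L\ge1$ and $0<\eps\le1/2$,
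\[
c\,\omega^{8}\,e^{-\Lambda}\;\le\; w^*\;\le\; C\,\omega^{-4}\,e^{-\Lambda}.
\]
The upper bound still holds if both classes are restricted to Gaussian laws.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:precision}.
\end{proof}

Hence $\log(1/w^*)=\Lambda+O(\log(L/\eps))$. If the data may carry arbitrary errors of some root-mean-square size larger than $w^*$, no number of samples guarantees the correct direction. Below $p=2$ the two classes are not separated at all.

\begin{corollary}\label{cor:small}
Let $1\le p<2$, $L\ge1$ and $0<\eps\le1/2$. Define the two classes as above, using bounded coefficient functions with $\|\beta\|_p\le L$. Then $n^*=\infty$ and $w^*=0$, even for Gaussian laws.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:precision}.
\end{proof}

\section{Examples}\label{sec:examples}

The laws used for Theorem~\ref{th:samples} have curves that are concentrated near $t=1$, and their coefficient functions are rough and unknown. The next two examples show that the exponential cost also arises without these features.

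\subsection{Smooth curves and smooth coefficient functions}

Let $\|\cdot\|_{C^r}$ denote the largest supremum norm among the partial derivatives of orders $0,\dots,r$.

\begin{theorem}\label{th:smooth}
For each integer $r\ge1$ there are $c_r,M_r,\eps_r>0$ with the following property. Let $\eps\le\eps_r$, and restrict $\F(\infty,1,\eps)$ to Gaussian laws with
\[
\|\beta\|_{C^r(\Delta)}\le1,\qquad \E\|X\|_{C^r}^2+\E\|Y\|_{C^r}^2\le M_r .
\]
If $n\le\exp(c_r/\eps)$, then every orientation rule errs with probability at least $2/5$ under one of these laws or under its mirror image.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

By the upper bound of Theorem~\ref{th:samples}, the sample size for this class is therefore $\exp(\Theta(1/\eps))$. The hard curves look simple. Up to an error of root-mean-square size $O(\eps)$ in $C^r$, both are Gaussian multiples of a single function that does not depend on $\eps$.

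\subsection{A known coefficient function on a noisy mesh}

Suppose now that both curves are recorded at $S$ fixed points, with independent $\mathcal N(0,\varsigma^2)$ measurement errors. These errors do not enter the integral in \eqref{eq:hflm}. For continuous $\beta$, let
\[
D(\beta)=\sup_I\int_I|\beta(t,t)|\,dt ,
\]
where $I$ ranges over the closed intervals on which $\beta(t,t)$ has no zero, and $\sup\emptyset=0$.

\begin{theorem}\label{th:known}
Let $\beta$ be continuous on $\Delta$, and let $0<D<D(\beta)$. For all sufficiently small $\eps$ there is a centred Gaussian law $P$ with piecewise continuous curves that satisfies (A2), (A3) and $Y=V_\beta X+N$ with $N$ independent of $X$, and has the following property. For every mesh of $S$ points and every $\varsigma>0$, a rule that is correct with probability at least $2/3$ under both $P$ and its mirror image needs at least
\[
\frac{\varsigma^2}{S}\exp\Bigl(\frac{2D}{\eps}\Bigr)
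\]
noisy samples.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:known}.
\end{proof}

Here the rule knows everything except the direction. \citet{laumann} use the saddle $\beta(s,t)=8(s-c_1)^2-8(t-c_2)^2$, with $c_1$ and $c_2$ uniform on $[1/4,3/4]$. Writing $\bar c=(c_1+c_2)/2$, we have $\beta(t,t)=16(c_2-c_1)(t-\bar c)$, so
\[
D(\beta)=8\,|c_1-c_2|\,\max(\bar c,1-\bar c)^2 .
\]
This is positive whenever $c_1\ne c_2$. For $(c_1,c_2)=(1/4,3/4)$ and fixed $S$ and $\varsigma$, the lower bound is $\exp((2-o(1))/\eps)$.

\section{Discussion and Conclusion}\label{sec:discussion}

For the classes studied here with $p\ge2$, temporal precedence separates cause from effect, but only by an exponentially small margin. An edge that is detected from $O(\eps^{-2})$ samples may need exponentially many samples to be oriented. No improvement of the independence test or the regression in \textsc{resit} can give a polynomial guarantee over these classes.

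Our bounds concern the worst case, and they do not conflict with the simulations of \citet{laumann}, which use different curves. The hard laws are strongly nonstationary and have finite rank. Their curves are very small at early times, and their coefficient functions are much larger than the dependence that they produce. A polynomial guarantee needs an assumption that excludes such laws, and Theorem~\ref{th:smooth} shows that smoothness of a fixed order is not enough.

Three questions remain open: (i) the constant in the exponent of Theorem~\ref{th:samples}, which we have only placed between $4/3$ and $2$; (ii) the sample size for exactly observed curves when $\beta$ is analytic or belongs to a parametric family; and (iii) whether some version of \textsc{resit} attains the upper bound.

\appendix

\section{Proof of Theorem~\ref{th:samples}}\label{app:samples}

In Appendices~\ref{app:samples} and~\ref{app:precision}, $c$ and $C$ denote positive absolute constants that may change from line to line. We put $h=\omega^2\le1/4$, and note that
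\begin{equation}\label{eq:slack}
qh\Lambda=\omega^{2-q}\le1,\qquad \frac1{2\omega}\le\Lambda\le\frac1{\omega^2}.
\end{equation}
In all constructions, $\xi$ and $\eta$ are jointly Gaussian and standard, with correlation $\rho$. Thus $(\xi,\eta)$ is exchangeable, and $\eta-\rho\xi$ is independent of $\xi$.

\subsection{The lower bound}

The first lemma hides a small copy of $\xi$ inside noise that is orthogonal to it.

\begin{lemma}\label{lem:mask}
Let $n\ge1$, $d=3n$, $f\in H$, $0<\rho<1$ and $\alpha,\nu>0$. Let $e_1,\dots,e_d\in H$ be orthonormal, and write $e_z=\sum_jz_je_j$ for $z\in\R^d$. Let $G,G'$ be standard Gaussian vectors in $\R^d$, independent of each other and of $(\xi,\eta)$. For unit vectors $u,v\in\R^d$, let $P_{u,v}$ be the Gaussian law of
\begin{equation}\label{eq:pair}
X=\xi(f+\alpha e_u)+\nu\,e_{G-\langle G,u\rangle u},\qquad
Y=\eta f+\nu\,e_{G'-\langle G',v\rangle v}.
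\end{equation}
Let $\mathcal A$ be a subset of the unit sphere with uniform probability at least $19/20$. If
\begin{equation}\label{eq:hidden}
(\alpha/\nu)^2\sqrt n\le1/10,
\end{equation}
then any rule that uses $n$ samples to distinguish the laws $P_{u,v}$, $u\in\mathcal A$, from their mirror images errs with probability at least $2/5$ under one of them.
\end{lemma}

\begin{proof}
Let $\mathbb M_\alpha$ be the mixture of $P_{u,v}^{\otimes n}$ over independent uniform $u$ and $v$. Define $\mathbb M_0$ in the same way with $\alpha=0$. It is invariant under exchanging $X$ and $Y$ in all samples. Put $\theta=\alpha/\nu$. We claim that
\begin{equation}\label{eq:tv}
\TV(\mathbb M_\alpha,\mathbb M_0)\le\theta^2\sqrt n/2 .
\end{equation}

Condition on $v$ and on the $n$ copies of $(\xi,\eta,G')$, and let $\boldsymbol\xi\in\R^n$ collect the copies of $\xi$. The data are then a fixed function of the $n\times d$ matrix
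\[
M_\theta=\theta\,\boldsymbol\xi u^\top+\mathbf G(I-uu^\top),
\]
where $\mathbf G$ has independent standard Gaussian entries and $u$ is uniform. The law of $M_\theta$ is invariant under right multiplication by orthogonal matrices. By the polar decomposition, it is therefore the law of $(M_\theta M_\theta^\top)^{1/2}O$, where $O$ consists of the first $n$ rows of an independent Haar orthogonal matrix. So it suffices to compare the Gram matrices. These are
\[
M_\theta M_\theta^\top=\theta^2\boldsymbol\xi\boldsymbol\xi^\top+T,\qquad T=\mathbf G(I-uu^\top)\mathbf G^\top ,
\]
where $T$ is a standard $n\times n$ Wishart matrix with $d-1$ degrees of freedom.

The law of $T$ is invariant under orthogonal conjugation, so we may assume that $\boldsymbol\xi$ lies on the first axis. Then only the entry $T_{11}$ is shifted, by $\theta^2\|\boldsymbol\xi\|^2$. Partition $T$ after its first row and column. The Schur complement $T_{11}-T_{12}T_{22}^{-1}T_{21}$ is chi-squared with $d-n=2n$ degrees of freedom, and is independent of $(T_{12},T_{22})$ \citep[Theorem~3.2.10]{muirhead}. For $n=1$ it is just $T_{11}$. Its density is unimodal, with maximum
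\[
\frac{(n-1)^{n-1}e^{-(n-1)}}{2\,(n-1)!}\le\frac1{2\sqrt n}
\]
by Stirling's inequality. Shifting a unimodal density by $x\ge0$ moves it in total variation by at most $x$ times its maximum. The conditional distance is thus at most $\theta^2\|\boldsymbol\xi\|^2/(2\sqrt n)$, and taking expectations gives \eqref{eq:tv}.

Conditioning the mixture on $u\in\mathcal A$ moves it by at most $1/20$. By \eqref{eq:hidden} and \eqref{eq:tv}, the conditioned mixture is within $1/10$ of $\mathbb M_0$, and so is its mirror image. The two are within $1/5$ of each other. The two average error probabilities of any rule therefore sum to at least $4/5$.
\end{proof}

The second lemma builds a mechanism that amplifies the hidden copy to full size.

\begin{lemma}\label{lem:amplify}
Let $\rho=\eps/(1-h)\le2/3$. There are a function $f$ supported on $[h,1]$, with $\|f\|^2=1-h$, and a number $0<\kappa\le C\omega^{-1}e^{-\Lambda}$ with the following property. Let $\phi\in H$ be a unit vector supported on $[0,h]$, with $\|\phi\|_\infty\le\ell/\omega$, and put $\alpha=\kappa\ell\omega^{-3}$. Then some bounded $\beta$ with $\|\beta\|_p\le L$ satisfies
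\[
V_\beta(f+\alpha\phi)=\rho f,
\]
and $V_\beta x=0$ for every $x$ that is supported on $[0,h]$ and orthogonal to $\phi$.
\end{lemma}

\begin{proof}
Let $a=(1-h)^{2q}\Lambda$, so that $\rho(qa)^{1/q}=(1-h)L$. Define
\[
f(t)=\kappa e^{a(t-h)}\one_{t\ge h},\qquad b(s,t)=\rho qa\,e^{-(q-1)a(t-s)}\one_{h\le s\le t},
\]
with $\kappa$ chosen so that $\|f\|^2=1-h$. Put $y=2a(1-h)$. Then $\kappa^2=y/(e^y-1)\le(1+y)e^{-y}$. Bernoulli's inequality and \eqref{eq:slack} give $2\Lambda-6\le y\le2\Lambda$. Hence $\kappa\le C\omega^{-1}e^{-\Lambda}$.

For $p<\infty$, the identity $p(q-1)=q$ gives $\int_0^tb(s,t)^p\,ds\le(\rho qa)^p/(qa)$ for every $t$. Thus $\|b\|_p\le\rho(qa)^{1/q}=(1-h)L$. The same bound is immediate for $p=\infty$. Direct integration gives
\[
V_bf=\rho f-g,\qquad g(t)=\rho\kappa\,e^{-(q-1)a(t-h)}\one_{t\ge h}.
\]
Set $\beta(s,t)=b(s,t)+\phi(s)g(t)/\alpha$. The added term is bounded by $(\ell/\omega)\rho\kappa/\alpha=\rho h\le hL$, so $\|\beta\|_p\le L$. Since $g$ vanishes before $h$ and $\phi$ vanishes after $h$, every $x\in H$ satisfies
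\[
V_\beta x=V_bx+\langle\phi,x\rangle g/\alpha .
\]
Both claims follow, because $\langle\phi,f\rangle=0$ and $V_b$ annihilates functions supported on $[0,h]$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:samples}]
Let $1\le n\le c_0\omega^8e^{4\Lambda/3}$, where $c_0\le1$ is a small absolute constant. We show that no rule succeeds with $n$ samples.

Put $d=3n$. Split $[0,h]$ into $d$ equal intervals, and let $e_1,\dots,e_d$ be their normalised indicator functions. Let $\ell^2=2\log(40d)$, and let $\mathcal A$ be the set of unit vectors with $\max_j|u_j|\le\ell/\sqrt d$. A uniform unit vector satisfies $\Pr(|u_j|\ge x)\le2e^{-dx^2/2}$ \citep[Lemma~2.2]{ball}. So $\mathcal A$ has probability at least $19/20$. For $u\in\mathcal A$ we have $\|e_u\|_\infty\le\ell/\omega$.

Take $\rho$, $f$ and $\alpha=\kappa\ell\omega^{-3}$ from Lemma~\ref{lem:amplify}, and put $\nu^2=h/d$. Since $\log n\le4\Lambda/3$, we have $\ell^2\le C\omega^{-2}$. Therefore
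\[
(\alpha/\nu)^2\sqrt n=3\kappa^2\ell^2\omega^{-8}n^{3/2}\le C\omega^{-12}e^{-2\Lambda}n^{3/2}\le Cc_0^{3/2}.
\]
For small $c_0$ this gives \eqref{eq:hidden}, and in particular $\alpha\le\nu$.

It remains to check that $P_{u,v}\in\F$ for $u\in\mathcal A$. Lemma~\ref{lem:amplify} with $\phi=e_u$ gives a coefficient function for which $V_\beta X=\rho\xi f$. Then
\[
Y-V_\beta X=(\eta-\rho\xi)f+\nu\,e_{G'-\langle G',v\rangle v}
\]
is independent of $X$, which proves (A1). Both curves have mean squared norm at most $\|f\|^2+\nu^2d=1$, which proves (A2). The cross-covariance is $\rho f\otimes(f+\alpha e_u)$. Its norm is at least $\rho\|f\|^2=\eps$, which proves (A3). By Lemma~\ref{lem:mask}, every rule errs with probability at least $2/5>1/3$ under some Gaussian law in $\F$ or $\B$.
\end{proof}

\subsection{The upper bound}

We first bound the amplification obtained by applying two mechanisms in turn.

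\begin{lemma}\label{lem:powers}
Let $\|\beta\|_p,\|\gamma\|_p\le L$ and $U=V_\gamma V_\beta$. For all integers $k\ge1$ and all $\varrho>0$,
\[
\|U^k\|\le2L\varrho^{2k-1}\exp\bigl((L/\varrho)^q/q\bigr).
\]
\end{lemma}

\begin{proof}
Put $v(t)=\|\beta(\cdot,t)\|_{L^p[0,t]}^q$ and $w(t)=\|\gamma(\cdot,t)\|_{L^p[0,t]}^q$. Since $q\le p$, each has integral at most $L^q$. H\"older's inequality gives
\[
|(V_\beta x)(t)|^q\le v(t)\int_0^t|x|^q,\qquad |(V_\gamma x)(t)|^q\le w(t)\int_0^t|x|^q .
\]
Define $I_0=J_0=1$, $I_m(t)=\int_0^tvJ_{m-1}$ and $J_m(t)=\int_0^twI_{m-1}$. Let $\|x\|_q\le1$, and let $y$ be the image of $x$ under an alternating product of $m$ of the two operators. By induction, $\int_0^t|y|^q$ is at most $I_m(t)$ if the last operator applied is $V_\beta$, and at most $J_m(t)$ otherwise.

For $z>0$, let $A=\sum_mz^mI_m$ and $B=\sum_mz^mJ_m$. These series converge uniformly, because $I_m,J_m\le(2L^q)^m/m!$. They satisfy $A(0)=B(0)=1$, $A'=zvB$ and $B'=zwA$ almost everywhere. Hence
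\[
(A^2+B^2)'=2z(v+w)AB\le z(v+w)(A^2+B^2).
\]
Gronwall's inequality gives $z^mI_m(1)\le A(1)\le\sqrt2\,e^{zL^q}$.

Take $z=\varrho^{-q}$ and $m=2k-1$. Then $V_\beta U^{k-1}$ has norm at most $2\varrho^{2k-1}\exp((L/\varrho)^q/q)$ on $L^q$. The remaining factor $V_\gamma$ maps $L^q$ to $L^p$ with norm at most $L$. The lemma follows from $\|\cdot\|_q\le\|\cdot\|_2\le\|\cdot\|_p$.
\end{proof}

The next lemma separates the two classes. It applies to any factorisation of the covariance operators, so that it serves for both main theorems.

\begin{lemma}\label{lem:separate}
Let $\Sigma$ and $\Sigma'$ be the covariance operators of a law in $\F$ and a law in $\B$. Let $F,F'$ be bounded operators from a Hilbert space $\mathcal K$ to $H\oplus H$, with $FF^*=\Sigma$ and $F'(F')^*=\Sigma'$. Then $\|F-F'\|\ge c\,\omega^8e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Put $\sigma=\|F-F'\|$, and write $F=(F_X,F_Y)$ and $F'=(F'_X,F'_Y)$. By (A2), all four components have norm at most one. Let $V$ be the Volterra operator of the forward law and $W$ that of the backward law. Both have norm at most $L$.

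Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the closures of the ranges of $F_X^*$ and $(F'_Y)^*$. By (A1), $F_YF_X^*=VF_XF_X^*$, so $F_Y-VF_X$ vanishes on the range of $\Pi$. The same reasoning applies to the backward law. We obtain
\[
F_X\Pi=F_X,\qquad F_Y\Pi=VF_X,\qquad F'_Y\Pi'=F'_Y,\qquad F'_X\Pi'=WF'_Y .
\]
Let $R=\Pi\Pi'\Pi$, a positive contraction, and let $U=WV$. The four identities give
\begin{equation}\label{eq:sylvester}
F_XR=UF_X+E,\qquad E=(F_X-F'_X)\Pi'\Pi+W(F'_Y-F_Y)\Pi ,
\end{equation}
and $\|E\|\le2L\sigma$.

Put $\varrho_0=(1-h)\eps$ and $\varrho_1=(1-h)^2\eps$. Let $Q$ be the spectral projection of $R$ for $[\varrho_0^2,1]$. Let $T$ be the inverse of $R$ on the range of $Q$, extended by zero on the orthogonal complement. Then $RT=Q$, $QT=T$ and $\|T\|\le\varrho_0^{-2}$. Multiplying \eqref{eq:sylvester} by $T$ gives
\begin{equation}\label{eq:iterate}
F_XQ=U(F_XQ)T+ET .
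\end{equation}
By \eqref{eq:slack}, $(L/\varrho_1)^q/q=(1-h)^{-2q}\Lambda\le\Lambda+C$. So Lemma~\ref{lem:powers} gives $\|U^k\|\le C\omega^{-1}e^\Lambda\varrho_1^{2k}$, and this also holds for $k=0$. We iterate \eqref{eq:iterate}. The remainder tends to zero because $\varrho_1<\varrho_0$, and therefore
\[
\|F_XQ\|=\Bigl\|\sum_{k\ge0}U^kET^{k+1}\Bigr\|
\le\frac{CL\sigma e^\Lambda}{\omega\varrho_0^2}\sum_{k\ge0}(1-h)^{2k}
\le C\sigma L\eps^{-2}\omega^{-3}e^\Lambda .
\]

On the complementary subspace, $\|\Pi'\Pi(I-Q)\|^2=\|(I-Q)R(I-Q)\|\le\varrho_0^2$. By (A3),
\[
\eps\le\|F_YF_X^*\|\le\sigma+\|F'_Y\Pi'\Pi F_X^*\|\le\sigma+\varrho_0+\|F_XQ\| .
\]
Since $\eps-\varrho_0=\eps\omega^2$, it follows that $\sigma\ge c\,\eps^2\omega^6e^{-\Lambda}$. Finally, $\eps\ge\omega$ because $L\ge1$.
\end{proof}

The last ingredient is an estimate for the square root of a covariance operator.

\begin{lemma}\label{lem:root}
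Let $Z_1,\dots,Z_n$, $n\ge3$, be independent copies of a centred pair that satisfies (A2) and has covariance $\Sigma$. Let $\hat\Sigma=n^{-1}\sum_iZ_i\otimes Z_i$. Then
\[
\E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le C(\log n)^2/\sqrt n .
\]
\end{lemma}

\begin{proof}
We use Rudelson's inequality in the following form \citep[Theorem~5.48]{vershynin}. Let $A_1,\dots,A_n$ be independent random vectors in a Euclidean space with common second moment $\Gamma$, and let $x^2=Cn^{-1}\log n\;\E\max_i\|A_i\|^2$. Then
\[
\E\Bigl\|n^{-1}\sum_iA_i\otimes A_i-\Gamma\Bigr\|\le\max\bigl(\|\Gamma\|^{1/2}x,\;x^2\bigr).
\]
The bound does not involve the dimension. It extends to separable Hilbert spaces by increasing finite-rank projections and monotone convergence.

For $\tau>0$, apply it to $A_i=(\Sigma+\tau)^{-1/2}Z_i$. Here $\|\Gamma\|\le\min(1,2/\tau)$. Also $\E\max_i\|A_i\|^2\le8\log(2n)/\tau$, by (A2) and Jensen's inequality. Hence $x\le\delta/\sqrt\tau$, where $\delta=C\log n/\sqrt n$. We may assume $\delta\le1$, since the expectation in the lemma is always at most $2\sqrt2$. For
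\[
d_\tau=\|(\Sigma+\tau)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\tau)^{-1/2}\|
\]
we obtain $\E d_\tau\le\delta/\sqrt\tau$ when $\delta^2\le\tau\le1$, and $\E d_\tau\le2\delta/\tau$ when $\tau\ge1$.

Next,
\[
\tau\,\|(\hat\Sigma+\tau)^{-1}-(\Sigma+\tau)^{-1}\|\le\min(1,2d_\tau).
\]
The bound $1$ holds because both resolvents lie between $0$ and $I/\tau$. For $d_\tau\le1/2$, the bound $2d_\tau$ follows from a Neumann series. Now apply the formula $\Sigma^{1/2}=\pi^{-1}\int_0^\infty\tau^{-1/2}\bigl(I-\tau(\Sigma+\tau)^{-1}\bigr)d\tau$ to both operators:
\[
\pi\,\E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|
\le\int_0^{\delta^2}\frac{d\tau}{\sqrt\tau}+\int_{\delta^2}^1\frac{2\delta}{\tau}\,d\tau+\int_1^\infty\frac{4\delta}{\tau^{3/2}}\,d\tau
=10\delta+4\delta\log(1/\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:samples}]
For each of the two classes, form the set of square roots of its covariance operators. By Lemma~\ref{lem:separate}, these two sets are at distance at least $\sigma_0=c\omega^8e^{-\Lambda}$ in operator norm. The rule selects the class whose set is nearer to $\hat\Sigma^{1/2}$. It is measurable, since both distances are continuous functions of the data. It is correct whenever $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|<\sigma_0/2$.

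Take $n=\lceil C_1\omega^{-24}e^{2\Lambda}\rceil$ with $C_1\ge3$. By \eqref{eq:slack}, $\log n\le C\omega^{-2}\log C_1$. The bound in Lemma~\ref{lem:root} is then at most $C(\log C_1)^2C_1^{-1/2}\omega^8e^{-\Lambda}$. This is below $\sigma_0/6$ for a large absolute constant $C_1$. By Markov's inequality, the rule errs with probability at most $1/3$.
\end{proof}

\section{Proofs of Theorem~\ref{th:precision} and Corollary~\ref{cor:small}}\label{app:precision}

\begin{proof}[Proof of Theorem~\ref{th:precision}]
Let $Z$ and $Z'$ be coupled on a probability space $\Omega$. For $\zeta\in L^2(\Omega)$, put $F\zeta=\E[\zeta Z]$ and $F'\zeta=\E[\zeta Z']$. Then $FF^*$ and $F'(F')^*$ are the two covariance operators. The Cauchy--Schwarz inequality gives $\|F-F'\|^2\le\E\|Z-Z'\|^2$. The lower bound now follows from Lemma~\ref{lem:separate}.

For the upper bound, apply Lemma~\ref{lem:amplify} with $\phi=\omega^{-1}\one_{[0,h]}$ and $\ell=1$. Then $\alpha\le C\omega^{-4}e^{-\Lambda}$. Suppose first that $\alpha\le\omega$, and let
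\[
Z=\bigl(\xi(f+\alpha\phi),\ \eta f\bigr),\qquad Z'=\bigl(\xi f,\ \eta(f+\alpha\phi)\bigr).
\]
For $Z$, the residual is $(\eta-\rho\xi)f$, both mean squared norms are at most $1-h+\alpha^2\le1$, and the cross-covariance has norm at least $\eps$. So the law of $Z$ is in $\F$. By exchangeability, the law of $Z'$ is its mirror image. Finally, $\E\|Z-Z'\|^2=2\alpha^2$.

If $\alpha>\omega$, then $C\omega^{-5}e^{-1/(2\omega)}>1$ by \eqref{eq:slack}. This forces $\omega\ge c$, and hence $\alpha\ge c$. Both classes contain Gaussian laws, and any two such laws are at distance at most $2\sqrt2\le C\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
For $0<\lambda\le1$, the map $x\mapsto\lambda^{-1/2}x(\cdot/\lambda)\one_{[0,\lambda]}$ is a linear isometry of $H$ into itself. Applying it to both curves preserves (A2), (A3) and the independence of the residual. It replaces $\beta$ by $\lambda^{-1}\beta(s/\lambda,t/\lambda)\one_{t\le\lambda}$, whose $L^p$ norm is $\lambda^{2/p-1}\|\beta\|_p$. For $p<2$, this factor tends to zero with $\lambda$. Thus $\F(p,L,\eps)$ contains an isometric copy of $\F(\infty,L',\eps)$ for every $L'\ge1$. Let $L'\to\infty$ in the lower bound of Theorem~\ref{th:samples} and the upper bound of Theorem~\ref{th:precision}.
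\end{proof}

\section{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

\begin{proof}
We apply Lemma~\ref{lem:mask} with smooth ingredients. Constants in this proof depend only on $r$. Let $\rho=2\eps$ be small.

\emph{The visible curve.} Fix a smooth function $\psi\ge0$ on $[0,1]$ with $\|\psi\|_{C^{r+1}}\le1/2$, equal to a constant $\psi_0>0$ on $[0,1/4]$ and to zero on $[1/2,1]$. Let $k=2(r+1)(r+2)$, and let $m(t)=m_0(t-1/2)_+^k$, with $m_0>0$ chosen so that $\|m'\|^2=1/2$. Define
\[
\Phi=e^{-\psi/\rho}(\rho^{r+2}+m)=\rho^{r+2}e^{-\psi/\rho}+m,\qquad f=\Phi',\qquad g=\rho\,\Phi'/\Phi .
\]
Both $f$ and $g$ vanish on $[0,1/4]$. The function $f-m'$ is supported on $[1/4,1/2]$ and has $C^r$ norm $O(\rho)$. Hence $1/2\le\|f\|^2\le1/2+O(\rho^2)$.

We have $g=-\psi'+\rho\,(\log(\rho^{r+2}+m))'$. Up to an additive constant, $\log(\rho^{r+2}+m(t))$ is the function $\log(1+m_0x_+^k)$ evaluated at $x=(t-1/2)\rho^{-1/(2r+2)}$. The latter function has bounded continuous derivatives of orders $1,\dots,r+1$ on $\R$. Consequently $\|g\|_{C^r}\le1/2+O(\rho^{1/2})\le2/3$.

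\emph{The hidden component.} Let $d=3n$. Fix a smooth $\phi$ with compact support in $(0,1)$, $\int\phi=0$ and $\|\phi\|=1$. The functions $e_j(s)=\sqrt{4d}\,\phi(4ds-j+1)$, $1\le j\le d$, are orthonormal, have integral zero and are supported on $[0,1/4]$. For some constant $K$ they satisfy $\|e_z\|_{C^r}\le Kd^{r+1/2}\|z\|$. For a unit vector $u$, put
\[
\lambda=\frac1{2Kd^{r+1/2}},\qquad \alpha=\frac{\Phi(0)}\lambda,\qquad \nu=\frac{\eps}{d^{r+1}},\qquad \beta(s,t)=\bigl(1+\lambda e_u(s)\bigr)g(t).
\]
Then $\|\beta\|_{C^r}\le\frac32\cdot\frac23=1$. Since $\Phi(0)\le e^{-\psi_0/(2\eps)}$,
\[
(\alpha/\nu)^2\sqrt n=O\bigl(\eps^{-2}n^{4r+7/2}e^{-\psi_0/\eps}\bigr).
\]
Let $c_r=\psi_0/(4r+4)$. The right side tends to zero with $\eps$, uniformly over $n\le\exp(c_r/\eps)$. So \eqref{eq:hidden} holds for small $\eps$, and $\alpha\le\nu$.

\emph{Membership of the class.} Let $(X,Y)$ be given by \eqref{eq:pair}. For $t\ge1/4$,
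\[
(V_\beta X)(t)=g(t)\,\xi\Bigl(\int_0^tf+\lambda\alpha\Bigr)=\xi\,g(t)\Phi(t)=\rho\xi f(t).
\]
For $t<1/4$, both $(V_\beta X)(t)$ and $f(t)$ vanish. Hence $Y-V_\beta X$ is independent of $X$.

The functions $X-\xi f$ and $Y-\eta f$ have the form $e_z$ with $\E\|z\|^2\le\nu^2d$. Their mean squared $C^r$ norms are thus at most $K^2\eps^2$. This gives (A2) for small $\eps$, and the bound $M_r$. The cross-covariance has norm at least $\rho\|f\|^2\ge\eps$. Lemma~\ref{lem:mask}, with $\mathcal A$ the whole sphere, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:known}}\label{app:known}

\begin{proof}
Write $b(t)=|\beta(t,t)|$. Choose an interval $I=[t_0,t_1]$ on which $b>0$ and for which $\int_Ib>D$. Let $\iota\in\{-1,1\}$ be the sign of $\beta(t,t)$ on $I$. Choose $\gamma>0$ with $4\gamma\le\min_Ib$ and $\int_Ib-2\gamma>D$. By uniform continuity, there is $\delta>0$ such that $|\beta(s,t)-\beta(t,t)|\le\gamma$ whenever $0\le t-s\le\delta$.

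Let $\rho=\eps(1+\eps)$ and $\chi=\one_{[t_0,1]}$. Let $x$ solve the Volterra equation
\[
x=\chi+\iota V_\beta x/\rho .
\]
The Neumann series converges uniformly. It shows that $x$ vanishes before $t_0$ and is continuous on $[t_0,1]$. Put $\Phi(t)=\int_{t_0}^tx$ for $t\ge t_0$, and $\Phi(t)=0$ for $t<t_0$.

\emph{Growth of $x$.} We claim that, for small $\eps$,
\begin{equation}\label{eq:growth}
\rho\,x(t)\ge\rho+(b(t)-2\gamma)\Phi(t),\qquad t\in I .
\end{equation}
Suppose that the weaker inequality $\rho x\ge(b-2\gamma)\Phi$ holds on $[t_0,t]$. Gronwall's inequality gives $\Phi\ge0$ there. Hence $\Phi'=x\ge2\gamma\Phi/\rho\ge0$ on $[t_0,t]$, and so $\Phi(t-\delta)\le e^{-2\gamma\delta/\rho}\Phi(t)$. Comparing $\beta(s,t)$ with $\beta(t,t)$ in the Volterra equation, we find
\[
\rho\,x(t)\ge\rho+(b(t)-\gamma)\Phi(t)-2\|\beta\|_\infty\Phi(t-\delta).
\]
This implies \eqref{eq:growth} at $t$ as soon as $2\|\beta\|_\infty e^{-2\gamma\delta/\rho}\le\gamma$. The continuous function $\rho x-(b-2\gamma)\Phi$ equals $\rho$ at $t_0$, and we have shown that it has no first zero in $I$. This proves the claim.

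Integrating \eqref{eq:growth} gives, for $\rho\le t_1-t_0$,
\[
\|x\|\ge\Phi(t_1)\ge\int_{t_0}^{t_0+\rho}\exp\Bigl(\frac1\rho\int_s^{t_1}(b-2\gamma)\Bigr)ds
\ge\rho\,e^{-\|\beta\|_\infty}\exp\Bigl(\frac{\int_Ib-2\gamma}{\rho}\Bigr).
\]
Therefore $K=\|x\|+1$ satisfies $K\ge3e^{D/\eps}$ for small $\eps$.

\emph{The two laws.} Let $P$ be the law of
\[
X=\xi x/K,\qquad Y=\iota\eta\,(x-\chi)/K .
\]
Since $V_\beta x=\iota\rho(x-\chi)$, the residual is $\iota(\eta-\rho\xi)(x-\chi)/K$, which is independent of $X$. Condition (A2) holds by the choice of $K$. The cross-covariance has norm at least $\rho(1-2/K)^2$, which is at least $\eps$ for small $\eps$.

The pair $(\xi,\iota\eta)$ is exchangeable, so the mirror image of $P$ is the law of
\[
X'=\xi(x-\chi)/K,\qquad Y'=\iota\eta\,x/K .
\]
At every point, $|X-X'|\le|\xi|/K$ and $|Y-Y'|\le|\eta|/K$. Given $(\xi,\eta)$, the two noisy records are Gaussian vectors with covariance $\varsigma^2I$. Their Kullback--Leibler divergence is at most $S(\xi^2+\eta^2)/(2\varsigma^2K^2)$. By convexity, the unconditional divergence is at most $S/(\varsigma^2K^2)$ per sample.

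A rule that is correct with probability $2/3$ under both laws requires total variation distance at least $1/3$. Pinsker's inequality then gives $nS/(\varsigma^2K^2)\ge2/9$. Hence $n\ge(\varsigma^2/S)e^{2D/\eps}$.
\end{proof}

\end{document}
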